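# The midpoint of the approximate solutions dominates the least quartile difference estimator at the Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least quartile difference (LQD) estimator minimizes a robust scale of the residuals, and approximate minimizers are usually seen as cheaper substitutes for it. It is shown that they yield a better estimator. Take all slopes whose scale is within a factor $\lambda$ of the minimum, and estimate a coefficient by the midpoint of its range over this set. For data in general position, this keeps the breakdown point of the LQD. For Gaussian regressors and errors and $1<\lambda<2$, each coefficient has smaller asymptotic variance than under the LQD, and smaller maximum bias at every contamination fraction $0<\delta<1/2$. For $\lambda=\sqrt2$, the efficiency rises from 67% to 82%, and the bias falls from order $\sqrt\delta$ to order $\delta$, with constants independent of the dimension. In the plane, a version using $25n$ random pairs needs expected time $\mathcal O(n\log n)$. It is still more efficient than the LQD and obeys the same asymptotic bias bound, if the outliers do not depend on the pairs drawn. For least median of squares regression through the origin, the construction raises the rate of convergence at the Gaussian model from $n^{1/3}$ to $n^{1/2}$.

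*Keywords:* Robust regression; Least quartile difference (LQD); Least median of squares (LMS); Maximum bias; Efficiency; Approximation algorithms

## 1. Introduction

A single outlier can ruin a least squares fit. Many robust alternatives therefore minimize a robust scale of the residuals. They are compared by their *breakdown point*, by their *maximum bias* when a fraction $\delta$ of the data is contaminated, by their *efficiency* relative to least squares on Gaussian data, and by their running time.

The *least quartile difference* (LQD) estimator of Croux et al. (1994) has asymptotic breakdown point 50% and efficiency 67.1%. For its definition, consider points $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ and the residual differences
$$r_{i,j}(b)=(y_i-y_j)-b^T(x_i-x_j),\qquad 1\le i<j\le n .$$
The case $p=1$ is regression in the plane.

**Definition 1.** Let $h=\lfloor (n+p+2)/2\rfloor$, and let $Q_n(b)$ be the $\binom h2$th smallest of the values $|r_{i,j}(b)|$. An *LQD solution* is a slope attaining $Q_n^*=\min_b Q_n(b)$. For $\lambda>1$, the set of *approximate solutions* is
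$$S_n=\{b\mid Q_n(b)\le\lambda Q_n^*\}.$$

Bernholt et al. (2007) compute an LQD solution in the plane in expected time $\mathcal O(n^2\log n)$. They also give an approximation algorithm, which is the fastest one in their experiments. Its decision procedure sweeps the slopes from left to right and stops at the first one whose scale is small enough, that is, at the left end of a set $S_n$. This end is a poor estimate. For standard Gaussian data and $\lambda=1.01$, it stays about $0.14$ away from the true slope, however large $n$ is.

If the sweep is continued, it also finds the right end. We ask how good the midpoint of the two ends is. The answer is that it is better than the exact solution. With Gaussian regressors and errors and $\lambda=\sqrt2$, we obtain the following comparison.

| | LQD | Midpoint | Midpoint from $Cn$ random pairs |
|---|---|---|---|
| Asymptotic variance | $1.490$ | $1.218$ | $1.218+6.42/C$ |
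| Maximum bias, $0<\delta<1/2$ | $B(\delta)$ | $\le0.854\,B(\delta)$ | same upper bound |
| Maximum bias, $\delta\to0$ | $\sim2.40\sqrt\delta$ | $\sim2.88\,\delta$ | same upper bound |
| Expected time for $p=1$ | $\mathcal O(n^2\log n)$ | $\mathcal O(n^2\log n)$ | $\mathcal O(n\log n)$ |

The statistical entries hold for each coefficient in every fixed dimension. In the last column, the outliers must not depend on the pairs drawn.

The closest earlier comparison that we know is by Berrendero et al. (2007). They show that an S-estimator can be dominated in bias and efficiency by a constrained M-estimator, but the bias remains of order $\sqrt\delta$. The closest earlier idea is that of Jun et al. (2011), who replace optimization by integration. They obtain a root-$n$ consistent high-breakdown estimator with bounded gross-error sensitivity, whose cost is linear in $n$. Taking the midpoint of two boundary values goes back at least to Hodges and Lehmann (1963).

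Other estimators are better in single respects. Those of Yohai (1987) and Gervini and Yohai (2002) reach higher efficiency. One-step GM-estimators combine high breakdown with bounded influence (Simpson et al., 1992). Projection estimators have about twice the smallest possible bias, in every dimension (Maronna and Yohai, 1993). To our knowledge, however, no estimator has been proved to beat the LQD both in efficiency and along its entire bias curve.

Section 2 defines the estimator. Sections 3 and 4 treat its bias and efficiency, and Section 5 its computation. Section 6 carries the results over to regression through the origin, and Section 7 gives numerical values.

## 2. Centring the approximate solutions

**Definition 2.** For $a\in\mathbb R^p\setminus\{0\}$, the *midpoint estimator* of the linear combination $a^T\beta$ of the slopes is
$$T_n(a)=\tfrac12\Big(\min_{b\in S_n}a^Tb+\max_{b\in S_n}a^Tb\Big).$$
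For the *sampled midpoint estimator* $T_{n,M}(a)$, draw $M$ pairs $i<j$ uniformly with replacement, independently of the data. Then use the $\lceil M/4\rceil$th smallest of their values $|r_{i,j}(b)|$ in place of $Q_n(b)$. If the set of approximate solutions is unbounded, the estimate is set to $0$.

Apart from this last convention, both estimators are regression and scale equivariant and ignore the intercept. They are also unchanged if $x_i$ and $a$ are replaced by $Ax_i+c$ and $Aa$, with $A$ invertible. For $p\ge2$ they need not be linear in $a$, so all our results concern one linear combination at a time.

The counting argument behind the breakdown point of the LQD (Croux et al., 1994) controls all of $S_n$. Call the $x_i$ *in general position* if any $p$ differences $x_i-x_j$ whose index pairs form a forest are linearly independent. In the plane, this means that the $x_i$ are distinct.

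**Lemma 3.** *Let $n\ge p+2$ and let the $x_i$ be in general position. If at most $n-h$ points are replaced arbitrarily, then $S_n$ stays within a fixed bounded set. Hence the breakdown point of $T_n(a)$ is at least $\lfloor(n-p+1)/2\rfloor/n$, the value for the LQD.*

**Proof.** Let $R$ be the range of the original $y_i$, and let $m\le n-h$ points be replaced. At least $h$ original points remain, so $Q_n^*\le Q_n(0)\le R$.

Join two original points if $|r_{i,j}(b)|\le2\lambda R$. By general position, this graph contains no forest with $p$ edges once $|b|$ exceeds a bound depending only on $\lambda$ and the original data. It then has at most $\binom p2$ edges, and its components have at most $p$ points. The original points whose residuals are within $\lambda R$ of the residual of a given replaced point lie in one component. Thus at most
$$\binom m2+mp+\binom p2=\binom{m+p}2$$
pairs satisfy $|r_{i,j}(b)|\le\lambda R$. Since $m+p\le n-h+p<h$, we have $b\notin S_n$. □

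In the *Gaussian model*, $y=\mu+\beta^Tx+e$, where $x$ is normal with nonsingular covariance $\Sigma$ and $e\sim N(0,\sigma^2)$ is independent of $x$. We measure estimation errors in units of $\sigma(a^T\Sigma^{-1}a)^{1/2}$, so that least squares has asymptotic variance $1$. By equivariance, we may then assume that $(x,y)$ has the law $P_0=N(0,I_{p+1})$ and that $|a|=1$.

With $\Phi$ and $\varphi$ the standard normal distribution function and density, put
$$G_1(r)=2\Phi(r)-1,\qquad G(r)=G_1(r/\sqrt2),\qquad q=G^{-1}(1/4)\approx0.4506,$$
$$s(b)=\sqrt{1+|b|^2},\qquad \omega(t)=\sqrt{t^2-1}\quad(t\ge1).$$
Under $P_0$, the population version of $Q_n(b)$ is $q\,s(b)$. The population version of $S_n$ is therefore the ball of radius $\omega(\lambda)$ around $0$.

## 3. Bounding the bias

**Definition 4.** Let $(\Delta x,\Delta y)$ be the difference of two independent observations from a distribution $P$. Put
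$$F_P(b,r)=\Pr(|\Delta y-b^T\Delta x|\le r),\qquad Q_P(b)=\min\{r\mid F_P(b,r)\ge1/4\}.$$
Define $Q_P^*$, $S_P$ and $T_P(a)$ from $Q_P$ as above. The *maximum bias* $B_\lambda(\delta)$ of the midpoint is the supremum of $|T_P(a)|$ over all $P=(1-\delta)P_0+\delta P'$. The maximum bias $B(\delta)$ of the LQD is the corresponding supremum of $|a^Tb|$, where $b$ minimizes $Q_P$.

The function $F_P$ is upper semicontinuous, so $Q_P$ is lower semicontinuous. Contamination confines $Q_P$ between two multiples of $s(b)$. Since $s$ is flat at its minimum, this leaves the minimizer much room. It leaves little room to the boundary of $S_P$, where $s$ is steep. To quantify this, define for $\rho>1$
$$B_1=\frac{\omega(\lambda\rho)-\omega(\lambda)}2,\qquad
B_2=\begin{cases}\big(\omega(\lambda)-\omega(\lambda/\rho)\big)/2&\text{if }\rho\le\lambda,\\[2pt] \big(\omega(\rho)+\omega(\rho/\lambda)\big)/2&\text{if }\rho>\lambda.\end{cases}\tag{1}$$
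Both are continuous in $\rho$.

**Lemma 5.** *Let $Q$ be lower semicontinuous with $q^-s(b)\le Q(b)\le q^+s(b)$ for all $b$, where $0<q^-<q^+$. Put $\rho=q^+/q^-$. Then every minimizer of $Q$ has norm at most $\omega(\rho)$. For $|a|=1$, the midpoint $T(a)$ defined from $Q$ satisfies $|T(a)|\le\max\{B_1,B_2\}$.*

**Proof.** The minimum $Q^*$ is attained and lies in $[q^-,q^+]$. Put $t=\lambda Q^*/q^+\in[\lambda/\rho,\lambda]$. A minimizer $b$ satisfies $s(b)\le Q^*/q^-=\rho t/\lambda\le\rho$, which proves the first claim. Likewise, the set $S=\{Q\le\lambda Q^*\}$ lies in the ball of radius $\omega(\rho t)$ around $0$. Consider two cases.

(1) If $t\ge1$, then $S$ contains the ball of radius $\omega(t)$, so
$$2T(a)\le d(t):=\omega(\rho t)-\omega(t).$$
For $t>1$, the derivative $d'(t)$ has the sign of $t^2-1-\rho^{-2}$. Hence $d$ attains its maximum over $[\max\{1,\lambda/\rho\},\lambda]$ at an endpoint. Its value is $2B_1$ at the right endpoint and at most $2B_2$ at the left one.

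(2) If $t<1$, then $\rho>\lambda$. As $S$ contains a minimizer,
$$2T(a)\le\omega(\rho t/\lambda)+\omega(\rho t)\le2B_2.$$

Replacing $a$ by $-a$ bounds $-T(a)$ in the same way. □

For $0<\delta<1/2$, define $0<q^-<q^+$ by
$$(1-\delta)^2G(q^+)=\tfrac14,\qquad (1-\delta)^2G(q^-)+2\delta(1-\delta)G_1(q^-)+\delta^2=\tfrac14,\tag{2}$$
and use $\rho=q^+/q^-$ in Eq. (1). The formula for $B(\delta)$ in the next theorem is known (Croux et al., 1994; see also Berrendero and Zamar, 2001), and the envelope method is due to Martin et al. (1989). We include the derivation because our lower bound uses the same contamination.

**Theorem 6.** *At the Gaussian model, for all $p\ge1$, $\lambda>1$ and $0<\delta<1/2$,*
$$B(\delta)=\omega(\rho)\qquad\text{and}\qquad B_1\le B_\lambda(\delta)\le\max\{B_1,B_2\}.$$
*In particular:*

(a) *$B_\lambda(\delta)\le\frac12\max\{\lambda,1+1/\lambda\}\,B(\delta)$. The factor is below $1$ for $1<\lambda<2$, and below $0.854$ for $\lambda=\sqrt2$.*

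(b) *$B_{\sqrt2}(\delta)\le B(\delta)^2/2$ whenever $B(\delta)\le1$.*

(c) *As $\delta\to0$, we have $B(\delta)\sim\sqrt{2\gamma\delta}$ and $B_{\sqrt2}(\delta)\sim\gamma\delta$, where $\gamma=2G_1(q)/(qG'(q))\approx2.88$.*

**Proof.** A residual under $P_0$ is $N(0,s(b)^2)$. It falls into any interval of length $2r$ with probability at most $G_1(r/s(b))$. Splitting pairs by their number of contaminated points gives
$$0\le F_P(b,r)-(1-\delta)^2G\Big(\frac r{s(b)}\Big)\le2\delta(1-\delta)G_1\Big(\frac r{s(b)}\Big)+\delta^2.\tag{3}$$
Hence $q^-s(b)\le Q_P(b)\le q^+s(b)$, and Lemma 5 yields both upper bounds. Moreover, all sets $S_P$ lie in one fixed ball.

For the lower bounds, let $c$ be a positive multiple of $a$. Let $P'$ be the law of $(X,c^TX)$ with $X\sim N(0,\ell^2I_p)$. At the slope $c$, all contaminated residuals vanish. The right inequality in Eq. (3) is then an equality, so $Q_P(c)=q^-s(c)$. At any other slope $b$, these residuals have a density bounded by $1/(\ell|b-c|)$. As $\ell\to\infty$, it follows that $Q_P(b)\to q^+s(b)$ uniformly on compact sets not containing $c$.

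If $|c|<\omega(\rho)$, then $Q_P(c)<q^+$, so all minimizers tend to $c$. This proves $B(\delta)=\omega(\rho)$.

Now let $\omega(\rho)<|c|<\omega(\lambda\rho)$. Near $c$ we have $Q_P(b)\ge q^-s(b)>q^+$, so $Q_P^*\to q^+$. Since $q^-s(c)<\lambda q^+$, eventually $c\in S_P$. Outside any fixed neighbourhood of $c$, the points of $S_P$ have norm at most $\omega(\lambda)+o(1)$. Thus $2T_P(a)\ge|c|-\omega(\lambda)-o(1)$. Letting $|c|\uparrow\omega(\lambda\rho)$ gives $B_\lambda(\delta)\ge B_1$.

For (a), write $B=B(\delta)$ and note that
$$\omega(\lambda\rho)^2=\omega(\lambda)^2+\lambda^2B^2,\qquad \omega(\lambda)^2=\omega(\lambda/\rho)^2+\lambda^2B^2/\rho^2\quad(\rho\le\lambda).$$
As the square root is subadditive, $B_1\le\lambda B/2$, and also $B_2\le\lambda B/2$ if $\rho\le\lambda$. If $\rho>\lambda$, use $\omega(\rho/\lambda)\le B/\lambda$.

For $\lambda=\sqrt2$ and $B\le1$, Eq. (1) reads
$$2B_1=\sqrt{1+2B^2}-1,\qquad 2B_2=1-\sqrt{\frac{1-B^2}{1+B^2}}.$$
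Both expressions are at most $B^2$, and both are asymptotic to $B^2$ as $B\to0$. This proves (b). Finally, differentiating Eq. (2) at $\delta=0$ gives $\rho=1+\gamma\delta+o(\delta)$, and (c) follows. □

These bounds do not depend on $p$. In contrast, the contamination sensitivity of equivariant, locally linear estimators of the whole vector $\beta$ grows at least like $\sqrt p$ (He and Simpson, 1993). There is no conflict, because $T_P(a)$ is not linear in $a$.

## 4. Determining the efficiency

We first work in a more general model. The observations are independent copies of $(x,y)$ with $y=\mu+\beta^Tx+e$. The regressor $x$ has a density and $E|x|<\infty$. The error $e$ is independent of $x$ and has a bounded, everywhere positive density. Neither distribution needs to be symmetric. We take $\beta=0$ and drop the subscript $P$.

The density $f$ of $\Delta e$ is even, positive, bounded and continuous, and
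$$F(b,r)=E\int_{b^T\Delta x-r}^{b^T\Delta x+r}f(t)\,dt .$$
Hence $F$ is continuously differentiable and even in $b$, with $\partial_rF>0$. Since $\Delta x$ has a density, $F(b,r)\to0$ as $|b|\to\infty$. So $Q$ is positive, continuously differentiable and even, and tends to infinity. With $L=\lambda Q^*$, the set $S=\{Q\le L\}$ is compact and symmetric about the true slope. The midpoint is therefore Fisher consistent.

**Definition 7.** The pair $(\lambda,a)$ is *regular* if $a^Tb$ has a unique maximizer $b_a$ on $S$ and $\nabla Q(b_a)\ne0$.

At the Gaussian model, all pairs are regular. In the plane, Sard's theorem gives regularity for almost every $\lambda$. For a regular pair, $Q(b_a)=L$ and $\nabla Q(b_a)=\tau a$ with $\tau>0$. Put
$$\kappa=\frac1{2\tau\,\partial_rF(b_a,L)},\qquad \xi=\mathbf 1\{|\Delta e-b_a^T\Delta x|\le L\}-\mathbf 1\{|\Delta e+b_a^T\Delta x|\le L\}.$$
Then $E\xi=0$. Let $\xi_1$ be the conditional expectation of $\xi$ given the first observation of the pair.

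We treat both estimators together. For $T_{n,M}$, assume $M/n\to C\in(0,\infty]$. For $T_n$, put $C=\infty$. Let $\hat F(b,r)$ be the fraction of the pairs in use that satisfy $|r_{i,j}(b)|\le r$, and let $Z_n=\sqrt n(\hat F-F)$. The corresponding scale, level, set and midpoint are $\hat Q$, $\hat L=\lambda\min\hat Q$, $\hat S$ and $\hat T$. In the sampled case, $\hat F$ is an incomplete U-statistic in the sense of Blom (1976).

**Lemma 8.** *We have $\sup|Z_n|=\mathcal O_P(1)$. If random points $(b_n,r_n)$ tend in probability to a fixed $(b,r)$, then $Z_n(b_n,r_n)-Z_n(b,r)=o_P(1)$. For a regular pair,*
$$Z_n(b_a,L)-Z_n(-b_a,L)\ \xrightarrow{d}\ N\big(0,\ 4E\xi_1^2+E\xi^2/C\big).$$

**Proof.** The slabs $\{|\Delta y-b^T\Delta x|\le r\}$ form a Vapnik–Chervonenkis class, and their indicators depend continuously on $(b,r)$ in $L^2$. The U-process of such a class is bounded in probability and asymptotically $L^2$-equicontinuous (Nolan and Pollard, 1988; Arcones and Giné, 1993). Together with the central limit theorem for U-statistics, this proves the lemma when all pairs are used.

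Sampling adds a term to $Z_n$. Given the data, it is $\sqrt{n/M}$ times the empirical process of $M$ independent draws from the empirical distribution of the pairs. Vapnik–Chervonenkis classes are Donsker and pre-Gaussian uniformly in the underlying distribution (van der Vaart and Wellner, 1996, Section 2.8). So this process is bounded in probability and asymptotically equicontinuous in the empirical $L^2$ distance. That distance converges uniformly to the population distance, because the symmetric differences of slabs again form such a class.

Finally, given the data, the added term contributes an asymptotically $N(0,E\xi^2/C)$ variable to the last display. This limit does not depend on the data, so the two variances add. □

**Theorem 9.** *In the model of this section, if $(\lambda,a)$ is regular, then*
$$\sqrt n\,\big(\hat T(a)-a^T\beta\big)\ \xrightarrow{d}\ N\big(0,\ \kappa^2(4E\xi_1^2+E\xi^2/C)\big).$$

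**Proof.** *Step 1: the scale.* The value $\hat Q(b)$ is a quantile of $\hat F(b,\cdot)$ of order $1/4+\mathcal O(1/n)$. Since $\partial_rF$ is bounded below on compact sets, Lemma 8 gives $\hat Q-Q=\mathcal O_P(n^{-1/2})$ uniformly on compact sets. Outside a large ball we have $F(b,L+1)<1/8$, so $\hat Q>L+1$ there with probability tending to one. Consequently $\hat L=L+\mathcal O_P(n^{-1/2})$, and $\hat S$ lies in this ball with probability tending to one.

Put $Y_n=n^{-1/2}Z_n(b_a,L)/\partial_rF(b_a,L)$, and let $b_n\to b_a$ in probability. For fixed $\eta>0$, Lemma 8 gives
$$\hat F\big(b_n,\,Q(b_n)-Y_n\pm\eta n^{-1/2}\big)=\tfrac14\pm\eta n^{-1/2}\partial_rF(b_a,L)+o_P(n^{-1/2}).$$
By monotonicity in $r$, it follows that $\hat Q(b_n)=Q(b_n)-Y_n+o_P(n^{-1/2})$. With $D_n=\hat L-L+Y_n=\mathcal O_P(n^{-1/2})$, this becomes
$$\hat Q(b_n)-\hat L=Q(b_n)-(L+D_n)+o_P(n^{-1/2}).\tag{4}$$

*Step 2: the population endpoint.* Let $v(t)=\max\{a^Tb\mid Q(b)\le t\}$, attained at a point $b(t)$. By compactness and the uniqueness of $b_a$,
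$$\limsup Q(b_n)\le L\ \text{ and }\ \liminf a^Tb_n\ge v(L)\quad\text{imply}\quad b_n\to b_a.\tag{5}$$
Near $b_a$, a small move by $ua/|a|^2$ changes $a^Tb$ by $u$ and $Q$ by $u(\tau+o(1))$. Moving from $b_a$ shows that
$$v(t)\ge v(L)+(t-L)/\tau-o(|t-L|)\qquad(t\to L).$$
By Eq. (5), $b(t)\to b_a$. Moving from $b(t)$ then gives the reverse inequality, so $v'(L)=1/\tau$.

*Step 3: the sample endpoint.* Let $\hat b$ maximize $a^Tb$ on $\hat S$. By Eq. (4), the point $b(L+D_n-\eta n^{-1/2})$ lies in $\hat S$ with probability tending to one, and then
$$a^T\hat b\ge v(L+D_n-\eta n^{-1/2}).$$
By Step 1 and Eq. (5), $\hat b\to b_a$ in probability. Applying Eq. (4) to $\hat b$ gives $a^T\hat b\le v(L+D_n+o_P(n^{-1/2}))$. As $\eta$ is arbitrary,
$$\max_{b\in\hat S}a^Tb=v(L)+\frac{\hat L-L}\tau+\frac{2\kappa}{\sqrt n}Z_n(b_a,L)+o_P(n^{-1/2}).$$
By symmetry, the same expansion holds for $-a$ and $-b_a$, with the same $v(L)$, $\tau$ and $\kappa$. In half the difference of the two expansions, the random level $\hat L$ cancels:
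$$\sqrt n\,\hat T(a)=\kappa\big(Z_n(b_a,L)-Z_n(-b_a,L)\big)+o_P(1).$$
Lemma 8 completes the proof. □

In particular, $T_n(a)$ is asymptotically linear with influence function $2\kappa\xi_1$. Unlike that of the LQD, it is bounded in $x$ as well as in $y$.

For the comparison, let $W\sim N(0,1)$ and $H(t)=\Phi(t+q)-\Phi(t-q)$. Under Gaussian errors, the asymptotic variance of the LQD relative to least squares is (Croux et al., 1994; Hössjer et al., 1994)
$$V_{\rm LQD}=\frac{EH'(W)^2}{(EH''(W))^2}=\frac{8\sinh(q^2/3)}{\sqrt3\,q^2\exp(q^2/6)}\approx1.4895.\tag{6}$$
Let $z=q/\sqrt2$, let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard normal law, and put
$$w_j=\frac{2^{3-2j}\,\mathrm{He}_{2j-1}(z)^2}{(2j)!\,z^2},\qquad j\ge1 .$$

**Theorem 10.** *At the Gaussian model, for all $p\ge1$ and $\lambda>1$, the asymptotic variance of $T_n(a)$ is*
$$V(\lambda)=\sum_{j\ge1}w_j\big(1+\theta^2+\dots+\theta^{2j-2}\big),\qquad\theta=\frac2{\lambda^2}-1,$$
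*whereas $V_{\rm LQD}=\sum_{j\ge1}jw_j$. Hence $V(\lambda)<V_{\rm LQD}$ for every $\lambda>1$. The unique best ratio is $\lambda=\sqrt2$, with $V(\sqrt2)\approx1.218$. For this ratio, $T_{n,M}(a)$ has asymptotic variance*
$$V(\sqrt2)+\frac3{8\,q^2G'(q)^2\,C}\approx1.218+\frac{6.42}C .$$

**Proof.** Here $F(b,r)=G(r/s(b))$, $L=\lambda q$ and $b_a=\omega(\lambda)a$. Therefore $\tau=q\omega(\lambda)/\lambda$ and $\partial_rF(b_a,L)=G'(q)/\lambda$. With $g=qG'(q)=2z\varphi(z)$, we get
$$\kappa^2=\frac{\lambda^4}{4(\lambda^2-1)g^2}=\frac1{(1-\theta^2)g^2}.$$
The variables $W^\pm=(e\mp\omega(\lambda)a^Tx)/\lambda$ are standard normal with correlation $\theta$, and $\xi_1=H(W^+)-H(W^-)$.

Expand the even function $H$ as $1/4+\sum_{j\ge1}c_j\mathrm{He}_{2j}/\sqrt{(2j)!}$. Gaussian integration by parts and the identity
$$EH(W+t)=\Phi\big((t+q)/\sqrt2\big)-\Phi\big((t-q)/\sqrt2\big)$$
give
$$c_j=\frac{EH^{(2j)}(W)}{\sqrt{(2j)!}}=-\frac{2^{1-j}\,\mathrm{He}_{2j-1}(z)\varphi(z)}{\sqrt{(2j)!}}.$$
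Thus $c_j^2/c_1^2=w_j$ and $g^2=8c_1^2$. By Mehler's formula, $E\xi_1^2=2\sum_jc_j^2(1-\theta^{2j})$. Theorem 9 now yields
$$V(\lambda)=\sum_{j\ge1}w_j\frac{1-\theta^{2j}}{1-\theta^2}.$$

On the other hand, $EH'(W)^2=\sum_j2jc_j^2$ and $(EH''(W))^2=2c_1^2$, so $V_{\rm LQD}=\sum_jjw_j$. Since $|\theta|<1$ and $w_2>0$, we have $V(\lambda)<V_{\rm LQD}$, and $V(\lambda)$ is smallest exactly for $\theta=0$.

The first five weights are approximately $1$, $0.17502$, $0.03400$, $0.00693$ and $0.00145$. The remaining ones sum to at most $(V_{\rm LQD}-\sum_{j\le5}jw_j)/6<0.0005$, so $1.217<V(\sqrt2)<1.218$.

For $\theta=0$, the two indicators in $\xi$ are independent with mean $1/4$. Hence $E\xi^2=3/8$, which gives the last claim. □

The efficiency $1/V(\sqrt2)\approx82\%$ equals that of the scale estimator $Q_n$ of Rousseeuw and Croux (1993). Indeed, to first order the midpoint compares the scales of $e-a^Tx$ and $e+a^Tx$. Gnanadesikan and Kettenring (1972) introduced this comparison to estimate covariances, and Ma and Genton (2001) combined it with $Q_n$.

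For ratios near $1$, the gain in efficiency does not need Gaussian regressors. The next result covers, for example, uniformly distributed ones.

**Theorem 11.** *In the plane, let the errors be Gaussian, and let $x$ be bounded and have a density. Then $T_n(1)$ has smaller asymptotic variance than the LQD for all $\lambda>1$ sufficiently close to $1$.*

**Proof.** Standardize so that $Ex=0$, $Ex^2=1$ and $e\sim N(0,1)$. As $f(t)$ is strictly decreasing in $|t|$, we have $Q'(b)>0$ for $b>0$. So every ratio is regular, $L=\lambda q$, and the right end $b$ of $S$ tends to $0$ as $\lambda\downarrow1$.

The score function of the slope is $xe$. Under the slope $\beta$, the mean of the kernel $\xi$, evaluated at $(\Delta x,\Delta y)$, is $F(b-\beta,L)-F(-b-\beta,L)$. Differentiating at $\beta=0$ gives $2E(\xi_1xe)=1/\kappa$. By Theorem 9, the efficiency is therefore $(E\xi_1xe)^2/E\xi_1^2$.

Let $\psi(t)=\varphi(t+L)-\varphi(t-L)$. Taylor's formula gives, uniformly in $(x,e)$,
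$$\xi_1=-2b\Big(x\psi(e)+\frac{b^2}6(x^3+3x-Ex^3)\psi''(e)+\mathcal O(b^4)\Big).$$
Hence the efficiency equals
$$\frac{(E\psi')^2}{E\psi^2}\left(1+\frac{Ex^4+3}3\,b^2\Big(\frac{E\psi'''}{E\psi'}-\frac{E\psi\psi''}{E\psi^2}\Big)+\mathcal O(b^4)\right),$$
where $\psi$ and its derivatives are evaluated at $e$.

Put $u=L^2$. The first factor is $\sqrt3\,u\exp(u/6)/(8\sinh(u/3))$, which equals $1/V_{\rm LQD}$ at $u=q^2$. Its logarithmic derivative is at least $1/6-u/27$, so it is increasing there. For the second factor, use
$$E\varphi(e+v)\varphi(e+w)=\frac{\exp\big(-(v^2-vw+w^2)/3\big)}{2\pi\sqrt3}$$
and the formula for $EH^{(2j)}$ with $L$ in place of $q$. This gives
$$\frac{E\psi'''}{E\psi'}=\frac u4-\frac32,\qquad \frac{E\psi\psi''}{E\psi^2}=-\frac23+u\,\frac{1/9-\exp(-2u/3)}{1-\exp(-2u/3)}.$$
At $u=q^2$, these are about $-1.45$ and $-1.89$. So the second factor exceeds $1$ for $\lambda$ close to $1$. □

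## 5. Computing the midpoint in the plane

Minimizing the $k$th smallest of $M$ absolute residual differences is a least quantile of squares (LQS) problem through the origin. Bernholt et al. (2007, Corollary 12) solve it in expected time $\mathcal O(M\log M)$, using the algorithm of Chan (1999). One complete pass of their decision sweep then yields the midpoint.

**Algorithm 1.**

```
MIDPOINT (list of M differences (u,v), rank k, ratio λ)
  Compute the minimum r* over b of the kth smallest value of |v − bu|
  L := λ r*
  do for each difference (u,v)
    if u ≠ 0
      Store the closed interval with endpoints (v − L)/u and (v + L)/u
    elseif |v| ≤ L
      k := k − 1
    endif
  enddo
  if k ≤ 0
    return 0
  endif
  Sort the endpoints, placing left endpoints first in case of ties
  Sweep them to find the first and the last point in at least k intervals
  return the mean of these two points
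```

**Theorem 12.** *In the plane, $T_n(1)$ can be computed in expected time $\mathcal O(n^2\log n)$, and $T_{n,M}(1)$ in expected time $\mathcal O(n+M\log M)$, on every input.*

**Proof.** A slope is an approximate solution exactly if at least $k$ differences satisfy $|v-bu|\le L$. The algorithm counts those with $u=0$ in advance and represents the others by their intervals. It returns $0$ exactly if the set of approximate solutions is unbounded. After the first step, the cost is dominated by sorting. □

It remains to check that sampling does not harm robustness.

**Theorem 13.** *Let $p$ and $0<\delta<1/2$ be fixed. Suppose the data consist of $n-\lfloor\delta n\rfloor$ independent observations from $P_0$ and $\lfloor\delta n\rfloor$ arbitrary further points. These may depend on the observations, but not on the pairs drawn. If $n,M\to\infty$ and $|a|=1$, then both $|T_n(a)|$ and $|T_{n,M}(a)|$ are at most $\max\{B_1,B_2\}+o_P(1)$.*

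**Proof.** We use the uniform law of large numbers for slabs three times. First, among the pairs of Gaussian observations, the fraction with $|r_{i,j}(b)|\le r$ is $G(r/s(b))+o_P(1)$. Second, every interval of length $2r$ contains at most a fraction $G_1(r/s(b))+o_P(1)$ of the Gaussian residuals. Third, whatever the data are, sampling changes $\hat F$ by $\mathcal O_P(M^{-1/2})$. All three statements are uniform in $b$ and $r$.

Hence $\hat F$ satisfies Eq. (3) up to a uniform error $o_P(1)$. For each small $\eta>0$, with probability tending to one,
$$(q^--\eta)s(b)\le\hat Q(b)\le(q^++\eta)s(b)\qquad\text{for all }b.$$
Apply Lemma 5 and let $\eta\to0$. □

Since $1.218+6.43/25<1.48<V_{\rm LQD}$, Theorems 6, 10, 12 and 13 give the following.

**Corollary 14.** *In the plane, let $\lambda=\sqrt2$ and $M=25n$. Then $T_{n,M}(1)$ is computable in expected time $\mathcal O(n\log n)$. At the Gaussian model, it is more efficient than the LQD. Under the contamination of Theorem 13, its error is at most $0.854\,B(\delta)+o_P(1)$. If instead $M/n\to\infty$, however slowly, it attains the efficiency $1/V(\sqrt2)\approx82\%$.*

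## 6. LQS and LMS regression through the origin

Fix $0<\alpha<1$, and now let $Q_n(b)$ be the $k$th smallest value of $|y_i-b^Tx_i|$, where $k=\alpha n+\mathcal O(1)$. Its minimizer is the LQS estimator through the origin. For $\alpha=1/2$, it is the *least median of squares* (LMS) estimator of Rousseeuw (1984), which converges only at the rate $n^{1/3}$ (Kim and Pollard, 1990). Define the midpoint from this $Q_n$ as before.

**Corollary 15.** *Consider the Gaussian model with $\mu=0$ and $Ex=0$.*

(a) *For every $\lambda>1$, the midpoint of the approximate LQS solutions is asymptotically normal at the rate $n^{1/2}$. For $\lambda=\sqrt2$, its asymptotic variance is*
$$\frac{\alpha(1-\alpha)}{2m^2\varphi(m)^2},\qquad m=G_1^{-1}(\alpha).$$
*For the LMS this is about $2.72$, an efficiency of 37%.*

(b) *For $0<\delta<\min\{\alpha,1-\alpha\}$, Theorem 6 without part (c) holds with the LQS in place of the LQD, where*
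$$(1-\delta)G_1(q^+)=\alpha=(1-\delta)G_1(q^-)+\delta.$$

(c) *In the plane, the midpoint is computable in expected time $\mathcal O(n\log n)$.*

**Proof.** Replace differences by observations and $1/4$ by $\alpha$, so that $F(b,r)=G_1(r/s(b))$. Now $Z_n$ is an ordinary empirical process, and Lemma 8 holds with limit variance $E\xi^2$. The proof of Theorem 9, with $\alpha/2$ in place of $1/8$, gives the variance $\kappa^2E\xi^2$. For $\lambda=\sqrt2$, we have $\kappa=1/(2m\varphi(m))$ and $E\xi^2=2\alpha(1-\alpha)$, as in Theorem 10. This proves (a).

For (b), Eq. (3) becomes $0\le F_P(b,r)-(1-\delta)G_1(r/s(b))\le\delta$. The rest of the proof of Theorem 6 is unchanged. For (c), run Algorithm 1 on the $n$ data points. □

## 7. Numerical results

The table evaluates the formulas of Theorem 6 for $\lambda=\sqrt2$, rounded to two decimals. The values apply to each coefficient in every dimension.

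| $\delta$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 |
|---|---|---|---|---|---|
| Maximum bias of the LQD | 0.24 | 0.60 | 0.95 | 1.84 | 3.56 |
| Midpoint, upper bound | 0.03 | 0.16 | 0.39 | 1.46 | 2.99 |
| Midpoint, lower bound | 0.03 | 0.15 | 0.34 | 0.89 | 2.07 |

For small contamination, the two bounds almost agree. At 5% contamination the midpoint has about a quarter of the bias of the LQD, and at 1% about an eighth. For large contamination, its exact bias curve remains open. The comparisons of bias and efficiency are asymptotic, and we have not studied small samples by simulation. It is also open whether an affine equivariant centre of $S_n$ gives the same gains for the whole slope vector when $p\ge2$.

In conclusion, at the Gaussian model the exact minimizer is not the best use of the LQD objective. In the plane, an existing implementation needs only one more sweep, at $\sqrt2$ times the optimal height, to return an estimate that is more efficient and has smaller maximum bias.
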